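\documentclass[onecolumn, a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{cnst}{Construction}

\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vt}{\boldsymbol{t}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\mA}{\mathsf{A}}
\newcommand{\mS}{\mathsf{S}}
\newcommand{\mX}{\mathsf{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\enc}{\mathrm{ENC}}
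\newcommand{\summ}{\mathrm{SUM}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{A Few Bits About the Reference Nearly Halve the Zero-Error Compression Rate over Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder must convey an arbitrary length-$n$ sequence, without error, to a decoder whose reference sequence differs from it in at most $pn$ symbols. For $p\le 1/2$, an encoder that knows nothing about the reference needs asymptotic rate at least $2p$. Over a large alphabet, an encoder that holds the reference needs only about $p$. We show that a constant number of bits closes almost all of this gap. Fix $\epsilon>0$, and let the alphabet size exceed a very large constant depending on $\epsilon$. Then the decoder can publish a summary of its reference whose length depends only on $\epsilon$, after which every input is compressed at rate $p+\epsilon$, deterministically and in linear time. With no summary, the same rate is achieved for all inputs and all but an exponentially small fraction of the references. With a logarithmic summary, the scheme extends to binary files made of new material and long, lightly edited copies of parts of the reference. We also prove a converse for every fixed alphabet size $q\ge2$ and every $0<p<1-1/q$: the summary and the encoder output together must exceed the sphere-packing bound by $\Omega(n)$ bits. Hence three messages, which are known to attain that bound, are also necessary.
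\end{abstract}

\section{Introduction}\label{sec:intro}
A sequence $\vy$ is cheap to describe to someone who already holds a similar sequence $\vz$. If a small probability of error is tolerated, the encoder need not even see $\vz$. Slepian and Wolf proved this for memoryless sources~\cite{SW}, and with shared randomness it also holds for arbitrary sequences at bounded Hamming distance~\cite{Smith}. Guaranteed reconstruction is more expensive. When $d_H(\vy,\vz)\le pn$ is all that is known, the inputs that share an encoder output must form a code of minimum distance about $2pn$, a connection studied by Orlitsky and Viswanathan~\cite{OV}. For $p\le1/2$ the Singleton bound then forces rate $2p$. Over a large alphabet this is about twice the rate of an encoder that holds $\vz$.

Two ways of reducing this cost have been considered. The first is interaction. Orlitsky~\cite{Orl} showed that three messages asymptotically match an encoder that holds $\vz$. In his protocol the decoder reacts to a message about $\vy$, so each input needs a new dialogue and cannot simply be compressed and stored. The second way is to give the encoder partial knowledge of the reference. Cassuto and Ziv~\cite{CZ} let the encoder know a set $Z$ that contains $\vz$, and obtained lower rates for binary sequences when the vectors of $Z$ are sufficiently clustered. (Cheng and Li~\cite{CL} study a different kind of partial knowledge, about where the differences may lie.) The model of~\cite{CZ} raises the question of this paper: {\em how much} must the encoder know about the reference in order to compress as if it had it?

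We measure this knowledge in bits. The decoder publishes a {\em summary} of $\vz$ once, before any input is chosen, and $Z$ is the set of references with that summary. One would expect an $s$-bit summary to save about $s$ bits, since it rules out all but a fraction $2^{-s}$ of the references. The first part of the paper (Section~\ref{sec:scheme}) shows that it can save far more. For every $\epsilon>0$ and every alphabet that is large enough in terms of $\epsilon$, a summary of constant length brings the rate down to $p+\epsilon$. The scheme is deterministic, runs in linear time, and is correct for every pair $\vy,\vz$ at distance at most $pn$. In the model of~\cite{CZ} it gives rate $p+\epsilon$ for a set $Z$ that is not clustered at all, and that omits only an exponentially small fraction of all sequences. Thus over large alphabets the Singleton bound is forced by rare references, and the decoder can test in advance whether its own reference is one of them.

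The scheme also allows the decoder to hold several candidates for each symbol. This gives a result for binary files that consist of at most $pn$ new bits and of long, lightly edited copies of parts of a reference library, in any order and with repetitions. A logarithmic summary gives rate $p+\epsilon$ for such files, although no zero-error compression at all is possible without a summary once the library has $2n$ bits. For one-way protocols under the more restricted block edits, see~\cite{CJLW}.

The second part of the paper (Section~\ref{sec:converse}) shows that the term $\epsilon$ cannot be removed. For every fixed alphabet size $q\ge2$ and every $0<p<1-1/q$, any set $Z$ of density $2^{-o(n)}$ requires a rate strictly above the sphere-packing bound. It follows that two messages cannot attain this bound, so the three messages of~\cite{Orl} are necessary. To our knowledge the two-message case had not been settled for Hamming-bounded side information. We also show that the summary must grow as $\epsilon$ decreases and as the number of candidates increases.

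The closest antecedent of our construction is in extremal graph theory. For $n=2$ and one substitution, $Z$ is a bipartite graph, and the members of $Z$ that share an encoder output form an induced matching. Dense graphs that split into large induced matchings go back to Ruzsa and Szemer\'edi~\cite{RS} and Behrend~\cite{Beh}. Nearly complete ones were constructed by Alon, Moitra and Sudakov~\cite{AMS}, following Fox and Loh~\cite{FL}. From~\cite{AMS} we take the ideas of reading symbols as integer vectors, discarding pairs with atypical Euclidean geometry, and separating nearby vectors by a greedy coloring. The new ingredient is a test that checks a single candidate symbol against a syndrome, in the presence of many substitutions and many false candidates. The outer layer of the scheme uses known expander techniques~\cite{AEL,GI,SS,Zem}.

\section{Problem Model and Definitions}\label{sec:model}
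Sequences have length $n$ over $\Sigma=\mathbb{Z}_q$, and $d_H$ is the Hamming distance. Logarithms are to base $2$. The {\em rate} of an encoder is its largest output length in bits, divided by $n\log q$.

\subsection{New model: a summary of the reference known to the encoder}
\begin{definition}\label{def:summary}
A \textbf{zero-error scheme with summary} for the parameter $p$ consists of two deterministic maps to binary strings, $\summ$ and $\enc$, and a decoder. Whenever $d_H(\vy,\vz)\le pn$, the decoder must recover $\vy$ from $\vz$ and $\enc(\vy,\summ(\vz))$.
\end{definition}
This is a two-message protocol in which the decoder speaks first. The summary does not depend on $\vy$, so one summary serves all future inputs. Fixing its value leads to the following $q$-ary form of the model of~\cite{CZ}, in which we let both parties know $Z$.

\begin{definition}\label{def:set}
A \textbf{zero-error scheme for a set} $Z\subseteq\Sigma^n$ gives different outputs to any two distinct inputs that are within distance $pn$ of a common $\vz\in Z$. The scheme may use shared randomness, provided that this holds for every value of the randomness. Its \textbf{average rate} is the maximum over $\vy$ of the expected output length, divided by $n\log q$.
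\end{definition}
An input that is farther than $pn$ from all of $Z$ may be given the empty output.

\subsection{Lists of candidate symbols}
A decoder that stores many sequences has more than one guess for each symbol of $\vy$.
\begin{definition}\label{def:list}
In the \textbf{list model} with parameters $p$ and $L$, the reference consists of $n$ lists $\cL_1,\ldots,\cL_n\subseteq\Sigma$, each of size at most $L$. The symbol $y_u$ is \textbf{missing} if $y_u\notin\cL_u$. The summary is a function of the lists, and the decoder must recover every $\vy$ that has at most $pn$ missing symbols.
\end{definition}
Definition~\ref{def:summary} is the case $\cL_u=\{z_u\}$, with $L=1$.

\subsection{Two benchmark rates}
Let $H_q(p)\triangleq p\log_q(q-1)-p\log_q p-(1-p)\log_q(1-p)$. This function is strictly increasing on $[0,1-1/q]$, where it is at least $p$, and it tends to $p$ as $q\to\infty$. For $p\le 1-1/q$ a Hamming ball of radius $pn$ has $q^{n(H_q(p)-o(1))}$ elements. So $H_q(p)$ is the optimal rate when the encoder holds $\vz$. We call it the {\em sphere-packing bound}.

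With no summary, any two inputs that agree outside a fixed set of $\min\{2\lfloor pn\rfloor,n\}$ coordinates are within distance $pn$ of a common reference. They need different outputs, so the rate is at least $\min\{2p,1\}-o(1)$. This is the {\em Singleton bound}, and shared randomness does not affect it.

\subsection{Expanders and concentration}
\begin{lemma}\label{lem:exp}
For every $\delta\in(0,1)$ there is an integer $D\ge1/\delta$ with the following property. For every perfect square $N$ there is an explicit $D$-regular bipartite multigraph, with $N$ vertices on each side, such that for any set $U$ on one side, at most $\delta^2|U|$ vertices on the other side have more than $(|U|/N+\delta)D$ edges into $U$.
\end{lemma}
\begin{proof}
The Margulis--Gabber--Galil graph on $N$ vertices is $8$-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$~\cite[Thm.~8.2]{HLW}. Take the bipartite double cover of its $g$-th power, where $(5\sqrt2/8)^g\le\delta^2$, so that $D=8^g$. If $f(v)$ is the fraction of the edges of $v$ that enter $U$, then $\sum_v(f(v)-|U|/N)^2\le\delta^4|U|$. Each vertex counted in the lemma contributes more than $\delta^2$ to this sum.
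\end{proof}

Let $g$ be a real function of $n$ independent symbols that changes by at most $\Delta$ when one symbol changes. McDiarmid's inequality~\cite{McD} states that for $x\ge0$
\begin{equation}\label{eq:mcd}
\Pr[g-\E g\ge x]\le e^{-2x^2/(n\Delta^2)},
\end{equation}
and likewise for the lower tail. Suppose that $\Delta=1$ and that each symbol is nonzero with probability at most $\theta$. Then the Doob martingale of $g$ has increments bounded by $1$ and conditional variances at most $\theta$, so Freedman's inequality~\cite{Fre} gives
\begin{equation}\label{eq:freedman}
\Pr[g-\E g\ge x]\le e^{-x^2/(2\theta n+2x/3)}.
\end{equation}

\section{Zero-Error Compression with a Short Summary}\label{sec:scheme}
Our main result is the following. Running times are counted in word operations.

\begin{theorem}\label{th:main}
For every $\epsilon\in(0,1)$ there is a constant $C\ge1$ such that the following holds for all $p\in(0,1)$, $L\ge1$, $n\ge C$ and $q$ with $\log q\ge C\log(2L)$. The list model has a deterministic zero-error scheme with a summary of at most $2\log L+C$ bits and rate at most
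\[ p+\epsilon. \]
The summary, the encoder and the decoder each run in time at most $(2L)^C\,n\log q$.

In particular, for a single reference at Hamming distance at most $pn$ and any $q\ge2^C$, a summary of at most $C$ bits gives rate $p+\epsilon$ in linear time.
\end{theorem}

We first specify the scheme, and complete the proof in Section~\ref{subsec:proof}.

\subsection{Construction idea}
An erasure costs one syndrome symbol and an error costs two, so it suffices for the decoder to learn which of its symbols are correct. A short hash of each symbol cannot tell it this with certainty, since many symbols share each hash value. We use the syndrome itself for this purpose.

Suppose that symbols are real unit vectors, that $\vy_1,\ldots,\vy_n$ are pairwise orthogonal, and that so are $\vz_1,\ldots,\vz_n$. The encoder sends $r$ real linear combinations of its symbols, given by a matrix $\mA$ in which every $r$ columns are independent. By taking inner products with $\vz_i$, the decoder obtains $\mA\vv$, where $v_j=\langle\vy_j,\vz_i\rangle$. If $\vz_i=\vy_i$, the result is the $i$-th column of $\mA$. Conversely, suppose that the result is this column. Every $j\ne i$ with $\vy_j=\vz_j$ has $v_j=0$. If fewer than $r$ symbols differ, then $\vv$ is determined by $\mA\vv$, so $v_i=1$ and $\vz_i=\vy_i$.

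The two orthogonality assumptions concern $\vy$ alone and $\vz$ alone, so each party can check its own. We make them hold approximately by multiplying symbols by sign masks. The summary names a small batch of masks that all suit the decoder, and the encoder picks one from the batch that suits it too. The test is run on groups of constant size, which are joined by an expander.

\subsection{Code parameters}\label{subsec:params}
Let $\delta\triangleq\epsilon/15$, take $D$ from Lemma~\ref{lem:exp}, and set
\[ r\triangleq\lfloor(p+\delta)D\rfloor+1\le(p+2\delta)D. \]
Let $\mA$ be the $r\times D$ integer matrix with entries $\mA_{ij}=j^{i-1}$, and let $\mA_j$ be its $j$-th column. Any $r$ or fewer columns are linearly independent over $\mathbb{R}$. Hence there is $K\ge1$ such that for all $\vv\in\mathbb{R}^D$ and all $E\subseteq\{1,\ldots,D\}$ with $|E|\le r$,
\begin{equation}\label{eq:K}
\|\mA\vv\|_\infty\le K\|\vv\|_\infty,\qquad
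\|\vv\|_\infty\le K\max\Big\{\|\mA\vv\|_\infty,\ \max_{j\notin E}|v_j|\Big\}.
\end{equation}
Indeed, the last maximum defines a norm on $\mathbb{R}^D$. Since $r\le2D$, we can choose $K$ to depend only on $D$. Next define
\[
a\triangleq\Big\lceil\frac{\log K+5}{\delta}\Big\rceil,\qquad M\triangleq2^a,\qquad
\tau\triangleq\frac1{2K^2},\qquad \eta\triangleq\frac{\tau^2}{2M^4},\qquad b\triangleq\Big\lceil\frac{D^2}{\eta}\Big\rceil .
\]
These numbers depend only on $\epsilon$. The remaining parameters also depend on $L$:
\[
T\triangleq\Big\lceil\frac{4bL^2}{\delta}\Big\rceil,\qquad \mu\triangleq\lceil\log(bT)\rceil,\qquad m\triangleq\Big\lceil\frac{4\mu}{\eta^2}\Big\rceil=O_\epsilon(\log(2L)).
\]

A {\em piece} is a string of $am$ bits, read as a vector in $\cP\triangleq\{0,\ldots,M-1\}^m\subset\mathbb{R}^m$. We write $\|\cdot\|$ for the Euclidean norm and $\circ$ for the coordinatewise product.

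An integer vector with squared norm at most $m$ has $\ell_1$ norm at most $m$, so there are at most $2^m\binom{2m}{m}\le8^m$ such vectors. We can therefore color $\cP$ greedily with $8^m$ colors so that distinct pieces $\vx,\vx'$ of the same color have $\|\vx-\vx'\|^2>m$. The {\em tag} of $\vx$ consists of its color and the integer $\|\vx\|^2$. Since $\|\vx\|^2<mM^2\le m^2\le2^m$, a tag takes $4m$ bits.

\subsection{Sign masks}
We use a small-bias family of sign vectors, in the sense of~\cite{NN}. Let $\phi:\F_{2^\mu}\to\F_2^m$ be an $\F_2$-linear map such that $\chi(\omega)\triangleq(-1)^{\phi(\omega)}\in\{\pm1\}^m$ has coordinate sum at most $\eta m$ in absolute value for every $\omega\ne0$. Such a map can be found by exhaustive search, one basis vector at a time. By~\eqref{eq:mcd}, a random image for the next basis vector violates one of the at most $2^{\mu-1}$ new conditions with probability at most $2^\mu e^{-\eta^2m/2}<1$. By linearity, $\chi(\omega)\circ\chi(\omega')=\chi(\omega+\omega')$, and so
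\begin{equation}\label{eq:bias}
|\langle\chi(\omega),\chi(\omega')\rangle|\le\eta m\qquad\text{for }\omega\ne\omega'.
\end{equation}

Fix distinct $\alpha_1,\ldots,\alpha_D\in\F_{2^\mu}$. A {\em seed} is an element $\omega\in\F_{2^\mu}$, and it defines the masks $\sg_j\triangleq\chi(\alpha_j\omega)$ for $j=1,\ldots,D$. Also fix $T$ disjoint sets of $b$ seeds each, called {\em batches}.

\begin{definition}
A seed is \textbf{good} for the sets $\Lambda_1,\ldots,\Lambda_D\subseteq\cP$ if
\[ |\langle\sg_i\circ\vx,\ \sg_j\circ\vx'\rangle|\le\tau m\qquad\text{for all } i\ne j,\ \vx\in\Lambda_i,\ \vx'\in\Lambda_j. \]
Otherwise it is \textbf{bad}. A seed is good for a tuple of pieces $(\vx_1,\ldots,\vx_D)$ if it is good for the sets $\{\vx_1\},\ldots,\{\vx_D\}$.
\end{definition}

\begin{lemma}\label{lem:seeds}
If each $\Lambda_j$ has size at most $L$, then fewer than $bL^2$ seeds are bad for $\Lambda_1,\ldots,\Lambda_D$. For any tuple of $D$ pieces, every batch contains a good seed.
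\end{lemma}
\begin{proof}
Fix $i\ne j$ and pieces $\vx,\vx'$, and let $\vf=\vx\circ\vx'$, so that $\|\vf\|^2\le M^4m$. The inner product in the definition equals $\langle\vf,\chi((\alpha_i+\alpha_j)\omega)\rangle$, and distinct seeds $\omega$ give distinct arguments of $\chi$. Suppose that its absolute value exceeds $\tau m$ for $J\ge1$ seeds. Let $\vv$ be the sum of the corresponding $J$ sign vectors, each taken with the sign that makes its inner product with $\vf$ positive. By~\eqref{eq:bias} and the Cauchy--Schwarz inequality,
\[ (J\tau m)^2<\|\vf\|^2\|\vv\|^2\le M^4m\,(Jm+J^2\eta m). \]
Dividing by $J^2M^4m^2$ gives $2\eta<1/J+\eta$, so $J<1/\eta$. There are at most $D^2L^2$ choices of $i,j,\vx,\vx'$, which proves the first claim. For a tuple the same count gives fewer than $b$ bad seeds, which proves the second.
\end{proof}

\subsection{The inner code}
\begin{cnst}\label{cnst:inner}
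The encoder holds pieces $\vx_1,\ldots,\vx_D$, the decoder holds sets $\Lambda_1,\ldots,\Lambda_D\subseteq\cP$, and both know a seed.\\
\textbf{Encoder}: Let $\mX$ be the $D\times m$ matrix with rows $\sg_j\circ\vx_j$. Output the tags of all $D$ pieces and the matrix $\mS=\mA\mX$, computed over the integers.\\
\textbf{Decoder}: 1) For each $i$, accept a candidate $\vx\in\Lambda_i$ if it has the tag of $\vx_i$ and
\begin{equation}\label{eq:test}
\big\|\,\mS(\sg_i\circ\vx)^{\top}-\|\vx\|^2\mA_i\,\big\|_\infty\le K\tau m .
\end{equation}
2) Take each accepted candidate as the piece at its position, and solve $\mS=\mA\mX$ for the remaining rows. If this does not determine a unique tuple of pieces, output an arbitrary tuple.
\end{cnst}

\begin{lemma}\label{lem:inner}
Suppose that the seed is good both for $(\vx_1,\ldots,\vx_D)$ and for $\Lambda_1,\ldots,\Lambda_D$, and that $\vx_j\notin\Lambda_j$ for at most $r-1$ indices $j$. Then a candidate $\vx\in\Lambda_i$ is accepted if and only if $\vx=\vx_i$, and the decoder outputs $(\vx_1,\ldots,\vx_D)$.
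\end{lemma}
\begin{proof}
The vector inside the norm in~\eqref{eq:test} is $\mA\vv$, where
\[ v_j=\langle\sg_j\circ\vx_j,\ \sg_i\circ\vx\rangle\quad(j\ne i),\qquad v_i=\langle\vx_i,\vx\rangle-\|\vx\|^2. \]
If $\vx=\vx_i$, then $v_i=0$, and $|v_j|\le\tau m$ for $j\ne i$ because the seed is good for the tuple. By the first inequality of~\eqref{eq:K}, the candidate is accepted.

Now suppose that $\vx\in\Lambda_i$ is accepted. Let $E=\{i\}\cup\{j:\vx_j\notin\Lambda_j\}$, so that $|E|\le r$. For $j\notin E$ we have $\vx_j\in\Lambda_j$, and therefore $|v_j|\le\tau m$ because the seed is good for the sets. The second inequality of~\eqref{eq:K} and the test~\eqref{eq:test} give
\[ |v_i|\le K^2\tau m=m/2. \]
The tags agree, so $\|\vx\|=\|\vx_i\|$, and hence $\|\vx-\vx_i\|^2=-2v_i\le m$. The two pieces also have the same color, so they are equal.

After step 1 the decoder therefore knows all but at most $r-1$ rows of $\mX$. The corresponding columns of $\mA$ are independent, so step 2 has a unique solution.
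\end{proof}

\subsection{The concatenated construction}
A {\em block} is a string of $k\triangleq Dam$ bits, that is, $D$ pieces. Write each symbol of $\vy$ in binary, pad it with zeros to a multiple of $k$ bits, and cut it into blocks. Append zero blocks until the number $N$ of blocks is a perfect square. Since $k=O_\epsilon(\log(2L))$, the hypotheses on $q$ and $n$ imply, for $C$ large enough, that
\begin{equation}\label{eq:pad}
Nk\le(1+\delta)\,n\log q .
\end{equation}

Assign the blocks to the left vertices of the graph of Lemma~\ref{lem:exp}, and place the $D$ pieces of each block on the $D$ edges of its vertex. The decoder cuts its candidate symbols in the same way. This gives it a set of at most $L$ candidate pieces for each edge, namely the zero piece in the case of an appended block. Each right vertex now carries an instance of Construction~\ref{cnst:inner}.

A batch {\em spoils} a right vertex if it contains a seed that is bad for the candidate sets at that vertex. A batch is {\em admissible} if it spoils at most $\delta N/2$ right vertices. Admissibility depends only on the reference.

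Finally, let $\rho\triangleq\lfloor2\delta D\rfloor$. Reading pieces as elements of $\F_{2^{am}}$, fix a Reed--Solomon code of length $D$ with $2\rho$ parity checks. It corrects $\rho$ errors.

\begin{cnst}\label{cnst:main}\mbox{}\\
\textbf{Summary}: Output the index of the first admissible batch.\\
\textbf{Encoder}: Given $\vy$ and a batch:
\begin{enumerate}
\item At each right vertex, choose a seed in the batch that is good for the tuple of pieces there. Output its index in the batch, followed by the output of Construction~\ref{cnst:inner} with this seed.
\item At each vertex, left or right, output the Reed--Solomon syndrome of the $D$ pieces on its edges.
\end{enumerate}
\textbf{Decoder}: Given the reference and the encoder output:
\begin{enumerate}
\item Run the decoder of Construction~\ref{cnst:inner} at each right vertex. This gives an estimate for every edge.
\item Perform $\lceil\log N\rceil$ rounds, alternating between the two sides and starting on the left. In a round, each vertex of the current side looks for a tuple that has the transmitted syndrome and differs from its estimates in at most $\rho$ places. If there is one, it replaces the estimates.
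\item Read $\vy$ from the edges.
\end{enumerate}
\end{cnst}
Spreading each symbol over many groups follows~\cite{AEL,GI}, and step 2 of the decoder is the algorithm of~\cite{SS,Zem}.

\subsection{Guaranteed decoding, rate and complexity}\label{subsec:proof}
\begin{proof}[Proof of Theorem~\ref{th:main}]
\underline{The summary}: By Lemma~\ref{lem:seeds}, each right vertex is spoiled by fewer than $bL^2\le\delta T/4$ batches. Hence for every reference
\begin{equation}\label{eq:avg}
\text{a uniformly random batch spoils at most $\delta N/4$ right vertices on average.}
\end{equation}
So an admissible batch exists. Its index takes $\lceil\log T\rceil\le2\log L+O_\epsilon(1)$ bits. The second claim of Lemma~\ref{lem:seeds} shows that step 1 of the encoder can always be carried out.

\underline{Guaranteed decoding}: Suppose that the batch is admissible and that at most $pn$ symbols are missing. At most $pN$ left vertices belong to missing symbols. By Lemma~\ref{lem:exp}, all but at most $\delta^2N\le\delta N/2$ right vertices have at most $\lfloor(p+\delta)D\rfloor=r-1$ edges to them. Lemma~\ref{lem:inner} applies at each such right vertex that is not spoiled. Thus after step 1 all wrong estimates lie on edges of a set $U_0$ of right vertices with $|U_0|\le\delta N$.

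Suppose that before some round all wrong estimates lie on edges of a set $U_i$ on the side not being processed, with $|U_i|\le\delta N$. Let $U_{i+1}$ be the set of vertices of the current side that have more than $2\delta D$ edges into $U_i$. Every other vertex of the current side sees at most $\rho$ errors and corrects all of them. After the round, all wrong estimates therefore lie on edges of $U_{i+1}$. By Lemma~\ref{lem:exp}, $|U_{i+1}|\le\delta^2|U_i|$. After $\lceil\log N\rceil$ rounds the set is empty, and $\vy$ is recovered.

\underline{Rate calculation}: We count the bits sent for one left and one right vertex. By~\eqref{eq:K}, an entry of $\mS$ has absolute value at most $KM$, so it takes at most $a+\log K+3\le(1+\delta)a$ bits. The matrix $\mS$ therefore takes at most
\[ rm(1+\delta)a\le(p+2\delta)(1+\delta)k\le(p+4\delta)k \]
bits. The tags and the seed index take at most $5Dm=5k/a\le\delta k$ bits. The two Reed--Solomon syndromes take $4\rho am\le8\delta k$ bits. By~\eqref{eq:pad}, the rate is at most $(p+13\delta)(1+\delta)\le p+15\delta=p+\epsilon$.

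\underline{Complexity}: The coloring, the map $\phi$ and the field tables are built once, in time $2^{O(am)}=(2L)^{O_\epsilon(1)}$. Every computation at one vertex, including a test of all seeds, also takes time $(2L)^{O_\epsilon(1)}$. In step 2 the decoder maintains the list of vertices whose syndromes are violated, and visits only those. In the round that produces $U_{i+1}$ there are at most $D|U_i|$ of them on the current side, so there are $O_\epsilon(N)$ visits in total. Since $N\le n\log q$, the time bound follows for $C$ large enough.
\end{proof}

\textbf{Discussion:} The constants are far from practical. We have $D=\mathrm{poly}(1/\epsilon)$, and Cramer's rule allows $\log K=\mathrm{poly}(1/\epsilon)$. For $L=1$ the summary then has $\mathrm{poly}(1/\epsilon)$ bits, but the proof needs symbols of $2^{\mathrm{poly}(1/\epsilon)}$ bits. Neither quantity depends on $n$.

\subsection{Almost all references need no summary}
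\begin{corollary}\label{cor:most}
For every $\epsilon\in(0,1)$ there are $C,c>0$ such that the following holds for all $p\in(0,1)$, $q\ge2^C$ and $n\ge C$. There is a set $Z\subseteq\Sigma^n$ with $|Z|\ge(1-e^{-cn})q^n$ that has a deterministic zero-error scheme of rate at most $p+\epsilon$. Encoding, decoding and testing membership in $Z$ take linear time.
\end{corollary}
\begin{proof}
Take $L=1$ and a uniformly random $\vz$. By~\eqref{eq:avg}, some fixed batch spoils at most $\delta N/4$ right vertices in expectation over $\vz$. Changing one symbol of $\vz$ changes the number of spoiled vertices by at most $DN/n$. By~\eqref{eq:mcd}, this batch is inadmissible with probability at most $e^{-\delta^2n/(8D^2)}$. Let $Z$ be the set of references for which it is admissible, and always use it in Construction~\ref{cnst:main}.
\end{proof}

For each $\vz\in Z$ the guarantee covers every input within distance $pn$, even one chosen with full knowledge of $\vz$ and of the scheme. A set of density above $1/2$ meets each of its translates, and so contains pairs at every distance. For large $n$ the set $Z$ is therefore not clustered in the sense of~\cite{CZ}.

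\subsection{Binary files with insertions, deletions and rearrangements}
Long substrings of a binary file can serve as the symbols of a large alphabet. Let the reference $\vz$ be a binary string of length at most $\ell$, where $\ell\ge2$. For example, $\vz$ may be the concatenation of all the files that the decoder stores.

\begin{definition}
A string $\vy\in\{0,1\}^n$ is \textbf{$(p,\kappa)$-derived} from $\vz$ if it can be cut into at most $\kappa n/\log\ell$ segments, each called new or copied, with two properties. The new segments have total length at most $pn$. The copied segments are obtained from substrings of $\vz$ by at most $\kappa n$ insertions, deletions and substitutions in total.
\end{definition}
The substrings may come in any order, and may overlap or repeat. We assume $\kappa n\ge\log\ell$, since otherwise no string is derived.

\begin{corollary}\label{cor:files}
For every $\epsilon\in(0,1)$ there is $\kappa>0$ such that the following holds for all $p\in(0,1)$. There is a deterministic scheme, with a summary of $O_\epsilon(\log\ell)$ bits and an encoder output of at most $(p+\epsilon)n$ bits, that recovers every $\vy\in\{0,1\}^n$ that is $(p,\kappa)$-derived from the reference. It runs in time $n\,\ell^{O_\epsilon(1)}$.
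\end{corollary}
\begin{proof}
Assume $p+\epsilon<1$, since otherwise $\vy$ can be sent as it is. Let $C$ be the constant of Theorem~\ref{th:main} for $\epsilon/4$, and let $h=\lceil4C\log\ell\rceil$. Then $h\le5C\log\ell\le5C\kappa n$. Cut $\vy$ into $\lfloor n/h\rfloor$ symbols of $h$ bits, and send the remaining bits uncompressed.

The decoder uses the same list at every position: all $h$-bit strings within edit distance $\sqrt\kappa\,h$ of a substring of $\vz$. Such a string is specified by a starting position in $\vz$ and a sequence of $2h$ operations, executed until $h$ bits have been produced. All but at most $\sqrt\kappa\,h$ of the operations are ``copy'', and each other one is ``flip'', ``delete'', ``insert 0'' or ``insert 1''. For small $\kappa$ the list size is therefore at most
\[ L\triangleq\Big\lfloor\ell\cdot2^{2hH_2(\sqrt\kappa/2)}\,4^{\sqrt\kappa\,h}\Big\rfloor\le\ell\cdot2^{h/(2C)}. \]
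Hence $C\log(2L)\le2C\log\ell+h/2\le h$, as Theorem~\ref{th:main} requires for $q=2^h$.

A missing symbol lies inside a new segment, or crosses a boundary between segments, or lies inside a copied segment and contains more than $\sqrt\kappa\,h$ of its edits. So at most $(p+5C\kappa+\sqrt\kappa)\,n/h$ symbols are missing. We also have $n/h\ge1/(5C\kappa)$. For small $\kappa$, then, there are at least $C$ symbols, at most a fraction $p+\epsilon/4$ of them are missing, and $h\le\epsilon n/2$. Theorem~\ref{th:main} gives a total length of at most $(p+\epsilon/2)n+h\le(p+\epsilon)n$. The bounds on the summary and the time follow from $L=\ell^{O_\epsilon(1)}$.
\end{proof}

If $\ell\ge2n$, any two inputs are both derived from their concatenation. An encoder with no summary must then be injective. Here a logarithmic summary lowers the zero-error rate from $1$ to $p+\epsilon$.

\section{Converse Results}\label{sec:converse}
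\subsection{A converse for every fixed alphabet}
The rate of Corollary~\ref{cor:most} approaches the sphere-packing bound as $q$ grows. The next result shows that for fixed $q$ no dense set of references attains it.

\begin{theorem}\label{th:converse}
Fix $q\ge2$ and $0<p<1-1/q$, and let
\[ \gamma\triangleq\frac{p^8}{8000q^2},\qquad w_0\triangleq\min\{p+\gamma,\ 1-1/q\}. \]
Every zero-error scheme for a set $Z\subseteq\Sigma^n$ with $|Z|\ge e^{-\gamma^2n}q^n$ has average rate at least $H_q(w_0)-o(1)$ as $n\to\infty$.
\end{theorem}

The proof starts like that of the Elias--Bassalygo bound~\cite{Bas}, by finding two nearby inputs with the same output. This alone is not a contradiction, because all references between them may lie outside $Z$. That is exactly what happens in Corollary~\ref{cor:most}. We therefore begin at a uniformly random point and move it slightly toward both inputs. A move of size $\beta$ gains a distance of order $\beta n$, while the next lemma shows that it distorts the distribution only by a factor $e^{O(\beta^2n)}$. Concentration of measure absorbs this factor. A weak second-moment bound was combined with concentration in a similar way by Frieze~\cite{Fri}.

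Let $0<w\le1-1/q$ with $wn$ an integer, and let $\cW$ be the set of vectors of weight $wn$. Let $\pi$ be the distribution on $\Sigma$ with $\pi(0)=1-w$ and $\pi(x)=w/(q-1)$ for $x\ne0$. The uniform distribution on $\cW$ is $\pi^n$ conditioned on $\cW$. Since $wn$ is the most likely weight, $\pi^n(\cW)\ge1/(n+1)$, or equivalently $|\cW|\ge q^{nH_q(w)}/(n+1)$. Write $\mathbf{1}_x$ for the point mass at $x$, and for $0<\beta<1/2$ let $\nu\triangleq(1-2\beta)\mathbf{1}_0+2\beta\pi$.

\begin{lemma}\label{lem:blend}
Let $\ve$ and $\ve'$ each be uniform on $\cW$, with an arbitrary joint distribution. Given them, let the coordinates of $\vt$ be independent, with $t_i$ set to $e_i$, $e'_i$ or $0$ with probabilities $\beta$, $\beta$ and $1-2\beta$. Then for every $F\subseteq\Sigma^n$,
\[ \Pr[\vt\in F]^2\le(n+1)^2\,e^{2\beta^2q^2n/w^2}\,\nu^n(F). \]
\end{lemma}
\begin{proof}
For $x,x'\in\Sigma$ define $P_x\triangleq(1-2\beta)\mathbf{1}_0+2\beta\mathbf{1}_x$ and
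\[ \Gamma(x,x')\triangleq\sum_{s\in\Sigma}\frac{(P_x(s)-\nu(s))(P_{x'}(s)-\nu(s))}{\nu(s)}=\sum_{s\in\Sigma}\frac{P_x(s)P_{x'}(s)}{\nu(s)}-1 . \]
We have $P_x-\nu=2\beta(\mathbf{1}_x-\pi)$ and $\nu\ge2\beta\pi$. Hence $\Gamma(x,x)\le2\beta(1/\pi(x)-1)\le2\beta q/w$, and by Cauchy--Schwarz $|\Gamma(x,x')|\le2\beta q/w$ for all $x,x'$. If $x,x'$ are independent with distribution $\pi$, then $\Gamma(x,x')$ has mean zero, so Hoeffding's lemma gives
\begin{equation}\label{eq:hoeff}
\E\,e^{\Gamma(x,x')}\le e^{2\beta^2q^2/w^2}.
\end{equation}

Let $Q$ be the distribution of $\vt$, and let $(\vf,\vf')$ be an independent copy of $(\ve,\ve')$. Given $(\ve,\ve')$, the symbol $t_i$ has distribution $(P_{e_i}+P_{e'_i})/2$. Therefore
\[
\sum_{\vt}\frac{Q(\vt)^2}{\nu^n(\vt)}=\E\prod_{i=1}^n\Big(1+\frac{\Gamma(e_i,f_i)+\Gamma(e_i,f'_i)+\Gamma(e'_i,f_i)+\Gamma(e'_i,f'_i)}{4}\Big).
\]
All factors are nonnegative. By $1+x\le e^x$ and the convexity of the exponential, the product is at most the average of four terms such as $\exp(\sum_i\Gamma(e_i,f_i))$. In each term the two vectors are independent and uniform on $\cW$. Replacing them by independent samples from $\pi^n$ costs a factor of at most $(n+1)^2$. So by~\eqref{eq:hoeff},
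\[ \sum_{\vt}\frac{Q(\vt)^2}{\nu^n(\vt)}\le(n+1)^2e^{2\beta^2q^2n/w^2}. \]
By Cauchy--Schwarz, $Q(F)^2$ is at most $\nu^n(F)$ times this sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:converse}]
Let $w=\lfloor w_0n\rfloor/n$, so that $p\le w\le p+\gamma$ for large $n$. Let $\beta=p^6/(1000q^2)$, so that $\gamma=\beta p^2/8$. Suppose that for some fixed $\zeta>0$ and arbitrarily large $n$ there are a set $Z$ as in the theorem and a scheme for it with average rate at most $H_q(w_0)-2\zeta$.

Fix the shared randomness so that the mean output length over uniform $\vy$ is at most $(H_q(w_0)-2\zeta)n\log q$. Call an output {\em short} if it has at most $(H_q(w_0)-\zeta)n\log q$ bits. By Markov's inequality, at least a fraction $\zeta$ of the inputs have short outputs. The number of short outputs is $o(|\cW|)$.

\underline{Nearby inputs with equal outputs}: For $\vc\in\Sigma^n$, call distinct $\ve,\ve'\in\cW$ {\em partners} if $\vc+\ve$ and $\vc+\ve'$ have the same output and
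\begin{equation}\label{eq:close}
d_H(\ve,\ve')\le(2w-w^2/2)n .
\end{equation}
Any $J\triangleq\lceil2/w\rceil$ vectors of $\cW$ include two that satisfy~\eqref{eq:close}. Indeed, if their supports are $E_1,\ldots,E_J$, then by Cauchy--Schwarz
\[ \sum_{i\ne j}|E_i\cap E_j|\ge J^2w^2n-Jwn\ge J^2w^2n/2, \]
so two of the supports share at least $w^2n/2$ coordinates. For each $\vc$, fix a maximal matching of partners. It leaves fewer than $J$ vectors unmatched for each output.

Draw $\vc\in\Sigma^n$ and $\ve\in\cW$ uniformly and independently. Let $\ve'$ be the vector matched to $\ve$, or $\ve'=\ve$ if there is none. Given $\vc$, the map $\ve\mapsto\ve'$ is a bijection, so $\ve'$ is also uniform on $\cW$. The input $\vc+\ve$ is uniform, and so has a short output with probability at least $\zeta$. It has a short output and is unmatched with probability $o(1)$. Hence
\begin{equation}\label{eq:distinct}
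\Pr[\ve\ne\ve']\ge\zeta-o(1).
\end{equation}

\underline{A point close to both inputs}: Draw $\vt$ as in Lemma~\ref{lem:blend}. Given $\vc,\ve,\ve'$, the distance $d_H(\vt,\ve)$ is a sum of independent indicators. By~\eqref{eq:close}, its mean is
\[ (1-2\beta)wn+\beta\,d_H(\ve,\ve')\le(w-\beta w^2/2)n\le(p-3\gamma)n . \]
The same holds for $d_H(\vt,\ve')$. By~\eqref{eq:mcd}, with probability $1-o(1)$,
\begin{equation}\label{eq:both}
d_H(\vc+\vt,\vc+\ve)\le(p-2\gamma)n\quad\text{and}\quad d_H(\vc+\vt,\vc+\ve')\le(p-2\gamma)n .
\end{equation}

\underline{The point is close to $Z$}: Let $g(\vx)$ be the Hamming distance from $\vx$ to $Z$. For uniform $\vx$, the lower tail in~\eqref{eq:mcd} gives $e^{-\gamma^2n}\le\Pr[g(\vx)=0]\le e^{-2(\E g)^2/n}$. Hence $\E g\le\gamma n/\sqrt2$. Let $\bar g(\vc)$ be the mean of $g(\vc+\vv)$ when $\vv$ has distribution $\nu^n$. This function changes by at most $1$ when one symbol of $\vc$ changes, and its mean over $\vc$ is $\E g$. So $\bar g(\vc)\le\gamma n$ with probability $1-o(1)$.

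For fixed $\vc$, let $F_{\vc}=\{\vv:g(\vc+\vv)>\bar g(\vc)+\gamma n\}$. Applying~\eqref{eq:freedman} with $\theta=2\beta$, and using $\gamma\le\beta$, we get
\[ \nu^n(F_{\vc})\le e^{-\gamma^2n/(5\beta)}=e^{-\beta p^4n/320}. \]
On the other hand, $2\beta^2q^2/w^2\le\beta p^4/500$. Lemma~\ref{lem:blend}, applied conditionally on $\vc$, now shows that $\Pr[\vt\in F_{\vc}\mid\vc]=o(1)$, uniformly in $\vc$. Thus $g(\vc+\vt)\le2\gamma n$ with probability $1-o(1)$.

By~\eqref{eq:distinct} and~\eqref{eq:both}, there is therefore an outcome in which $\ve\ne\ve'$ and some $\vz\in Z$ is within distance $pn$ of both $\vc+\ve$ and $\vc+\ve'$. These inputs have the same output, which contradicts Definition~\ref{def:set}.
\end{proof}

\begin{corollary}\label{cor:three}
Fix $q\ge2$ and $0<p<1-1/q$. There is $c>0$ such that for all large $n$, every zero-error scheme with summary has a pair $\vy,\vz$ with $d_H(\vy,\vz)\le pn$ and
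\[ |\summ(\vz)|+|\enc(\vy,\summ(\vz))|\ge(H_q(p)+c)\,n\log q . \]
\end{corollary}
\begin{proof}
Suppose first that some $\vz$ has a summary of more than $\gamma^2n-1$ bits. The inputs within distance $pn$ of $\vz$ need distinct outputs, and one of them has at least $(H_q(p)-o(1))n\log q$ bits. Otherwise there are at most $2^{\gamma^2n}$ summaries, and one is shared by a set $Z$ with $|Z|\ge e^{-\gamma^2n}q^n$. Apply Theorem~\ref{th:converse} to this set, and use $H_q(w_0)>H_q(p)$.
\end{proof}

Orlitsky~\cite{Orl} proved that three messages suffice to convey $\vy$ with $\log V+O(\log\log V)$ bits in total, where $V$ is the size of the Hamming ball. A final message from the decoder is useless, so Corollary~\ref{cor:three} covers all deterministic protocols with at most two messages. Three is therefore the smallest number of messages that attains the sphere-packing rate, for binary sequences and for every other fixed alphabet.

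\subsection{The length of the summary}
The summary in Theorem~\ref{th:main} must depend on both $L$ and $\epsilon$. The second part of the next proposition adapts an argument of~\cite{AMS} on covering complete bipartite graphs by induced matchings.

\begin{proposition}\label{prop:length}
Consider a deterministic zero-error scheme whose summary takes at most $T$ values.
\begin{enumerate}
\item In the list model with $L\ge2T$, the encoder is injective for some value of the summary.
\item For a single reference, with $p\le1/2$ and $T$ fixed, the rate is at least $p+p/(2^T-1)-o(1)$ as $n\to\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Otherwise choose, for each value of the summary, two distinct inputs with the same output. Let $\cL_u$ consist of the $u$-th symbols of all these inputs. Whichever summary these lists produce, the corresponding two inputs have no missing symbols and cannot be told apart.

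2) Consider the vectors $(\va,\vb,0,\ldots,0)$ with $\va,\vb\in\Sigma^{\lfloor pn\rfloor}$. They form a square grid of side $Q_0=q^{\lfloor pn\rfloor}$. Suppose that the encoder has at most $G$ outputs for each summary. A subgrid of side $Q_i\ge1$ contains at least $Q_i^2/(TG)$ points $(\va_j,\vb_j)$ that have a common summary $s$ and a common output under $\enc(\cdot,s)$. For $j\ne j'$, the point $(\va_j,\vb_{j'})$ is within distance $pn$ of two of these points, so its summary is not $s$. In particular, the $\va_j$ are distinct, and so are the $\vb_j$.

Take the $\va_j$ from one half of the indices and the $\vb_j$ from the other half. This gives a subgrid of side $Q_{i+1}=\lfloor Q_i^2/(2TG)\rfloor$ on which the summary $s$ no longer occurs. The subgrid must become empty within $T$ steps. But if $G\le Q_0^{1+\theta}$ for a fixed $\theta\in(0,1/(2^T-1))$, induction gives $Q_i\ge Q_0^{1-(2^i-1)\theta-o(1)}\ge1$ for all $i\le T$ and large $n$. Hence $G\ge Q_0^{1+1/(2^T-1)-o(1)}$.
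\end{proof}

By part 1, the term $2\log L$ in Theorem~\ref{th:main} is asymptotically optimal within a factor of two. For $T=1$, part 2 is the Singleton bound.

\section{Conclusion}
Over large alphabets, nearly all of the price of guaranteed reconstruction with no reference at the encoder is due to an exponentially small set of references. A constant-length summary, published once, avoids that price for every reference, with linear-time encoding and decoding. Over any fixed alphabet a positive gap to the sphere-packing bound remains, and closing it takes a third message.

Two questions are left open. The gap in Theorem~\ref{th:main} shrinks only as a power of $1/\log\log q$, whereas the gap forced by Theorem~\ref{th:converse} is polynomially small in $q$, and the true order is unknown. Also, for binary sequences under the Hamming distance we have proved only the converse. We do not know whether a short summary lowers the optimal rate at all in that case.

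\end{document}
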